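# Minimax Entropy Estimation for Sampled Reversible Diffusions: The Critical Mesh in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** A stationary reversible diffusion on the $d$-dimensional torus is sampled with mesh $\delta\le1$ up to time $T=n\delta$. Its invariant density is bounded away from zero, its diffusion matrix is uniformly elliptic, and both are unknown and $s$-Hölder. For all $s>0$ and $d\ge1$, we show that the minimax root mean squared error for the entropy of the invariant density is of order
$$T^{-1/2}+\big(n^2+n\delta^{-d/2}\big)^{-2s/(4s+d)},$$
up to a factor $T^{\varepsilon}$ in the second term, with $\varepsilon>0$ arbitrary. This determines the critical mesh exponent for the parametric rate. In particular, $\delta=T^{-1/(2s)}$ suffices in every dimension. For a fixed number of observations, the best mesh gives an error of smaller order than $n^{-s/(2s+1)}$ in every dimension, whereas the exponent for independent observations tends to zero as $d$ grows.

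**Keywords:** entropy estimation; invariant density; ergodic diffusion; sampling mesh; minimax rates; multiresolution analysis

**MSC:** 62G05; 62G20; 62M05; 60J60

## 1. Introduction and Motivations

A process observed in continuous time can be more informative about its marginal density than an independent sample, as Castellana and Leadbetter [1] discovered. Didi and Bouzebda [2] study wavelet estimators for continuous-time functional ergodic processes and apply them to Shannon's entropy. They state a bound of order $(\ln T/T)^\theta$, $\theta<1$, for the mean squared fluctuation of a plug-in estimator. In their Remark 4, they point out that such processes are sampled in practice, and they leave the choice of the mesh open. This raises the question studied here: how well can the entropy be estimated, and how finely must the process be sampled?

Ergodic averages can converge arbitrarily slowly [3], so a minimax answer requires a model for the dependence. We take reversible diffusions of arbitrary finite dimension, with all coefficients unknown.

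For $n$ independent observations from an $s$-smooth density, nonlinear integral functionals cannot in general be estimated faster than $n^{-1/2}+n^{-4s/(4s+d)}$ [4,5]. The parametric rate therefore requires $s\ge d/4$. Upper bounds are given in [4–7], and densities that may vanish are treated in [8]. For multivariate diffusions observed continuously, the invariant density and its linear functionals are studied in [9,10]. The effect of the mesh on density estimation is examined in [11,12], and inference at a fixed mesh in [13,14]. These works do not determine the minimax rate for the entropy as a function of the mesh.

We determine its exponent for all $d$, $s$ and $\delta\le1$. The formula comes from counting close pairs of observations. About $n^2r^d$ pairs fall within a small distance $r$ by chance. A further $n\delta^{-d/2}r^d$ pairs do so because the observations are close in time. The second group can be much larger, but its frequency depends on the unknown local dynamics. Our main task is to remove the resulting bias to all orders.

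Several ingredients have precedents. Expansion around a pilot estimator and multiscale truncation come from the independent case [5–7]. Adelman and Enriquez [15] use revisits of a single trajectory to identify the law of a random environment, and [16] gives inequalities between entropy and kinetics. Our lower bound combines the cellwise mixtures of [5,17] with the change of variables known from the anisotropic conductivity problem [18].

Section 2 describes the model. Sections 3 and 4 state the upper and lower bounds. Section 5 gives applications, Section 6 contains concluding remarks, and the proofs are in Section 7.

## 2. The Model and the Multiresolution Analysis

Let $X$ be the stationary diffusion on $\mathbb T^d=(\mathbb R/\mathbb Z)^d$ with generator
$$\mathcal Lu=f^{-1}\nabla\cdot(A\nabla u),$$
that is, with Dirichlet form $\int\nabla u\cdot A\nabla u\,dx$ in $L^2(f\,dx)$. Its invariant density is $f$. The choice $A=fI$ gives the Langevin equation $dX_t=\nabla\log f(X_t)\,dt+\sqrt2\,dW_t$.

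Write $C^s=C^{j,s-j}$ with $j=\lceil s\rceil-1$. For $s>0$ and $L>1$, let $\mathcal D(s,L)$ be the set of pairs $(f,A)$ satisfying the following conditions.

**(D.1)** $f$ is a probability density, $A$ is symmetric, $L^{-1}\le f\le L$ and $L^{-1}I\le A\le LI$.

**(D.2)** The $C^s$ norms of $f$ and of the entries of $A$ are at most $L$.

We observe $X_0,X_\delta,\dots,X_{n\delta}$, where $0<\delta\le1$ and $T=n\delta$. For a given $\Phi\in C^\infty(0,\infty)$, the target is
$$\Theta(f)=\int_{\mathbb T^d}\Phi(f(x))\,dx .$$
Put
$$N=\max(n,\delta^{-d/2}),\qquad h=(nN)^{-1/(4s+d)}.$$
Since $h^{4s}=(nNh^d)^{-1}\le 1/n$ whenever $h\ge\sqrt\delta$, we always have
$$h^{2s}\le\delta^s+n^{-1/2}.\tag{1}$$

Our multiresolution decompositions use a smooth kernel $\chi$, supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,M$. The integer $M$ is fixed in Section 7. We write $\chi_r=r^{-d}\chi(\cdot/r)$.

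## 3. The Entropy Estimation

**Theorem 1.** *Fix $d\ge1$, $s>0$, $L>1$, $\Phi\in C^\infty(0,\infty)$ and $\alpha_0,\varepsilon>0$. There are constants $C,c>0$ such that, for $T$ large enough and $T^{-\alpha_0}\le\delta\le1$, there is an estimator $\widehat\Theta$ satisfying*
$$\widehat\Theta-\Theta(f)=\frac1n\sum_{i=1}^n\Big(\Phi'(f(X_{i\delta}))-\int\Phi'(f)f\Big)+\mathrm{Rem},$$
$$\sup_{\mathcal D(s,L)}\mathbb E\,\mathrm{Rem}^2\le C\big(T^{-1-c}+T^{\varepsilon}h^{4s}\big).$$

The leading term has variance $O(1/T)$. For the entropy, it is the error of an oracle that averages the true values $-\log f(X_{i\delta})$.

### Comments on the Method of Estimation

A Taylor expansion around a pilot estimator reduces the problem to integrals of powers of $f-\hat f$. When $N=n$, these are estimated from separate blocks of the sample. When $N>n$, we proceed in three steps.

1. The unknown parameter is taken to be the joint density of two consecutive observations. Products of its values are decomposed by scale.
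2. Each retained product is estimated from several consecutive pairs inside a short time window. The gaps between the pairs are random and are matched to the scales involved.
3. The bias is expanded in products of the same kind, each with a higher degree or a smaller coefficient. The procedure is repeated on them a bounded number of times.

## 4. The Lower Bound

Define the minimax risk by
$$\mathcal R(n,\delta)=\inf_{\widehat\Theta}\sup_{\mathcal D(s,L)}\big(\mathbb E(\widehat\Theta-\Theta(f))^2\big)^{1/2}.$$

**Theorem 2.** *Suppose that $\Phi''(1)\ne0$. There is $c>0$ such that, for $T$ large enough and all $\delta\le1$,*
$$\mathcal R(n,\delta)\ge c\,(T^{-1/2}+h^{2s}).$$

**Corollary 1.** *Suppose that $\Phi''(1)\neq0$. For every $\varepsilon>0$, for $T$ large enough and all $\delta\le1$,*
$$c\,(T^{-1/2}+h^{2s})\le\mathcal R(n,\delta)\le C_\varepsilon\,(T^{-1/2}+T^\varepsilon h^{2s}).$$

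For $\delta\ge T^{-1/s}$, this is immediate. For smaller $\delta$, subsample to a mesh in $[T^{-1/s},2T^{-1/s}]$ and apply Theorem 1 and (1) with a small $\varepsilon$. The resulting risk is $O(T^{-1/2})$.

## 5. Applications

Assume throughout this section that $\Phi''(1)\ne0$. This covers Shannon's entropy, $\Phi(u)=-u\log u$, and the integrals $\int f^q$, $q\notin\{0,1\}$, which define the Rényi entropies and the extropy.

### 5.1. The Critical Mesh

Substituting $\delta\asymp T^{-\alpha}$ in Corollary 1 gives the following result.

**Corollary 2.** *Let $\delta\asymp T^{-\alpha}$ with $\alpha\ge0$, and put*
$$\alpha_*=\min\Big\{\frac{(d-4s)_+}{8s},\ \frac{d}{2s(d+2)}\Big\}.$$
*If $\alpha>\alpha_*$, then $\mathcal R(n,\delta)\asymp T^{-1/2}$, and the remainder in Theorem 1 can be made $o(T^{-1/2})$ in $L^2$. If $\alpha<\alpha_*$, then $\mathcal R(n,\delta)\ge T^{-1/2+c}$ for some $c>0$ and all large $T$.*

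Note that $\alpha_*<1/(2s)$ in every dimension.

### 5.2. The Best Mesh for a Given Number of Observations

**Corollary 3.** *As $n\to\infty$, we have $\inf_{0<\delta\le1}\mathcal R(n,\delta)=n^{-e+o(1)}$, where*
$$e=\max\Big\{\min\Big(\frac12,\frac{4s}{4s+d}\Big),\ \frac{s(d+2)}{2s(d+2)+d}\Big\}>\frac{s}{2s+1}.$$
*The first exponent is attained by $\delta=1$ and the second by $\delta=n^{-d/(2s(d+2)+d)}$.*

Indeed, for $\delta=n^{-x}$, Corollary 1 gives the exponent
$$\min\Big\{\frac{1-x}2,\ \frac{2s\,(1+\max(1,xd/2))}{4s+d}\Big\},$$
which we maximize over $x$. Bounded horizons are excluded by the first part of the proof of Theorem 2.

If $d(d-2)>4s(d+2)$, suitably dependent observations are therefore polynomially better than the same number of independent draws from $f$. For $s=1$ and $d=100$, the exponent improves from $1/26$ to $51/152$.

## 6. Concluding Remarks

The exponents above are sharp, but we have not removed the factor $T^\varepsilon$. In particular, the exact order at the critical mesh is not determined. The estimator uses $s$ and $L$, and its constants depend on $d$, so the results do not cover an infinite-dimensional state space. Adaptation to $s$ and an upper bound without reversibility also remain open.

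## 7. Proofs

### 7.1. Conventions and First Reduction

Constants may depend on $d,s,L,\Phi,\alpha_0,\varepsilon$. Put $\ell=\log T$. The symbol $\Lambda$ denotes a factor of the form $\ell^C$, which may change from line to line. A quantity is *negligible* if it is smaller than every power of $1/T$. Set
$$\sigma=\min(s,1),\qquad \beta=T^{-1/(5d(d+s+2))},\qquad \zeta=\beta^\sigma,\qquad H\asymp\zeta^{1/(d+2)},$$
where $H$ is chosen so that $\bar H=H/\sqrt\delta$ is a power of two. Fix an integer $K\ge3$ with $\zeta^K\le1/T$. Then take $R=T^\eta$, with $\eta>0$ so small that
$$R^{3dK}\le\min(T^{\varepsilon/2},H^{-\sigma/2}).\tag{2}$$
Finally, choose $M>s$ such that $(\beta/H)^M\le1/T$ and $R^{-(M-s)}\le T^{-\alpha_0s/2}$.

The transition density of $X$ is $q_t(x,y)f(y)$, with $q_t$ symmetric. The two-sided Gaussian bounds for uniformly elliptic operators [19] and Doeblin's argument give
$$q_t(x,y)\le Ct^{-d/2}e^{-c|x-y|^2/t}\quad(t\le1),\qquad |q_t-1|\le Ce^{-ct}\quad(t\ge1).\tag{3}$$
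We use two consequences.

**(a)** Consider an average, over a time span $T'\ge1$, of a function of two consecutive observations that is bounded by one. Its variance is at most $C/T'$, and a deviation from its mean larger than $\ell/\sqrt{T'}$ has negligible probability. This follows from Azuma's inequality, because its Doob martingale along blocks of $\lceil1/\delta\rceil$ steps has $O(T')$ increments of size $O(1/T')$.

**(b)** The joint law of a bounded number of blocks, separated by unit time gaps, is at most $C$ times the product of their laws.

Let $\hat f$ be the convolution of $\chi_\beta$ with the empirical measure of the first $n_0=\lceil Hn\rceil$ observations. Apply (a) on a fine grid to this estimator, its derivatives and its convolution with $\chi_H$. Outside an event of negligible probability,
$$\|\hat f-f\|_\infty\le C\zeta,\qquad\|\hat f\|_{C^s}\le C,\qquad\|\chi_H*(\hat f-f)\|_\infty\le\Lambda H^{-d-1}T^{-1/2}.\tag{4}$$
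The bias in the last bound is $O((\beta/H)^M)$.

We clip the final estimator to a fixed interval containing all values of $\Theta(f)$ plus the leading term in Theorem 1. Events of negligible probability can then be ignored. After a unit gap, (b) allows us to treat the pilot as fixed and the remaining sample as stationary. A quantity is *known* if it depends on $(f,A)$ only through the pilot sample.

Taylor's formula gives
$$\Theta(f)=\sum_{k<K}\Psi_k+O(1/T),\qquad \Psi_k=\frac1{k!}\int\Phi^{(k)}(\hat f)(f-\hat f)^k .$$
The term $\Psi_0$ is known. We estimate $\Psi_1$ by the average of $\Phi'(\hat f)$ over the remaining sample, minus $\int\Phi'(\hat f)\hat f$. By (a), its error differs from the leading term in Theorem 1 by $O((\zeta^2+H)/T)$ in mean square.

It remains to estimate each $\Psi_k$, $2\le k<K$, with mean squared error at most
$$\Lambda\big(T^{-1-c}+R^{3dK}h^{4s}\big).\tag{5}$$
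We call such an error *admissible*. A sum of $\Lambda$ admissible errors is admissible.

**Lemma 1.** *Let $0<r_0\le N^{-1/d}$ and $0<r_1\le\dots\le r_k$. If $r_2\prod_{i\ge3}\min(1,r_i/r_0)<h$, then*
$$r_1r_2\prod_{i\ge3:\,r_i\le r_0}r_i\le h^2 .$$

**Proof.** This is clear if $r_2\le h$. Otherwise $r_i>h\ge N^{-2/d}\ge r_0^2$ for $i\ge2$, so that $r_i\le(r_i/r_0)^2$. Now square the hypothesis. ∎

### 7.2. Proof of Theorem 1 When $N=n$

Put $\psi_1=\chi_1$, and $\psi_r=\chi_r-\chi_{2r}$ for dyadic $r\in[T^{-1/\sigma},1)$. Then
$$f-\hat f=\sum_r\psi_r*(f-\hat f)+O(1/T),\qquad \|\psi_r*(f-\hat f)\|_\infty\le C\min(r^s,\zeta).$$
Hence $\Psi_k$ is, up to $O(1/T)$, a sum of at most $\Lambda$ terms $\int\kappa\prod_i\psi_{r_i}*(f-\hat f)$, where $\kappa$ is known and bounded and $r_1\le\dots\le r_k$.

Discard the terms that satisfy the hypothesis of Lemma 1 with $r_0=n^{-1/d}$. Each is $O(h^{2s})$. In the other terms, replace $f$ in the $i$th factor by the empirical measure $\mu_i$ of the $i$th of $k$ separated blocks of equal length. By (b), we may take the blocks to be independent, and the estimator is then unbiased.

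By (3),
$$\frac1n\sum_{j\ge1}|q_{j\delta}(x,y)-1|\le\Gamma(x-y):=\frac\Lambda T\Big(1+(|x-y|+\sqrt\delta)^{2-d}\Big).$$
Therefore
$$|\mathrm{Cov}(\psi_r*\mu_i(x),\psi_r*\mu_i(y))|\le\frac{C}{nr^d}\mathbf 1_{\{|x-y|\le4r\}}+\Gamma_r(x-y),\tag{6}$$
where $\Gamma_r$ is the convolution of $\Gamma$ with a function of bounded $L^1$ norm. Since $\delta^{-d/2}\le n$, we have $\|\Gamma\|_1\le\Lambda/T$, $\|\Gamma\|_\infty\le\Lambda$ and
$$\|\Gamma\|_2^2+n^{-1}\|\Gamma\|_\infty\le\Lambda\big(\delta^{-d/2}n^{-2}+T^{-2}\big)\le\Lambda T^{-1-c}.\tag{7}$$
The last inequality follows by treating $\delta\le T^{-1/d}$ and $\delta>T^{-1/d}$ separately.

The variance is at most a constant times the sum, over nonempty $I\subset\{1,\dots,k\}$, of $\zeta^{2(k-|I|)}$ times the double integral of the product of the bounds (6) for $i\in I$. The terms with $|I|=1$ are at most $\Lambda\zeta^2/T$. For $|I|\ge2$, expand the product. Terms with at most one indicator are controlled by (7). Terms with at least two indicators are at most
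$$\frac{\Lambda}{n^2r_2^d}\prod_{i\ge3}\max\Big(1,\frac1{nr_i^d}\Big)\le\frac\Lambda{n^2h^d}=\Lambda h^{4s}.$$
This proves (5). ∎

### 7.3. Auxiliary Results When $N>n$

Now $\sqrt\delta\le T^{-1/d}$. In Sections 7.3 and 7.4, we measure space in units of $\sqrt\delta$ and time in units of $\delta$. The torus then has side $\delta^{-1/2}$, and $f$ and $A$ keep their values. Denote the sampled chain by $(Y_i)$. Its transition density is $P(x,y)=\pi(x,y)/f(x)$, where
$$\pi(x,y)=f(x)q_1(x,y)f(y)\le Ce^{-c|x-y|^2}.$$
Let $g_\Sigma$ be the centred Gaussian density with covariance $\Sigma$. Steps longer than $\ell$, and the periodization of the Gaussian kernels below, have negligible effect.

**Lemma 2.** *(i) We have $|\pi(x,y)-f(x)g_{2A(x)/f(x)}(y-x)|\le\Lambda\delta^{\sigma/2}$.*

*(ii) We have $\pi=\pi'+\pi''$, with $\|\pi'\|_{C^M}\le C$ and $\|\pi''\|_{C^s}\le C\delta^{s/2}$.*

**Proof.** Let $(f,A)$ and $(f',A')$ be uniformly elliptic pairs, bounded in $C^s$ and at $C^s$ distance $\epsilon$. We first show that
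$$\|q_1-q_1'\|_{C^s}\le C\epsilon,\tag{8}$$
uniformly in the size of the torus.

For $|\arg z|\le3\pi/4$, the operator $G_z=(zf-\nabla\cdot A\nabla)^{-1}$ satisfies $\|G_z\|\le C/|z|$ and $\|\nabla G_z\|\le C|z|^{-1/2}$ on $L^2$. The resolvent identity gives $\|G_z-G_z'\|\le C\epsilon/|z|$.

Take $\|u\|_2=1$. At $t=1/2$, put $u_j=\partial_t^jq_tu$, $u_j'=\partial_t^jq_t'u$ and $v_j=u_j-u_j'$. The contour integral of $e^{zt}G_z$ gives $\|u_j\|_2\le C_j$ and $\|v_j\|_2\le C_j\epsilon$. Moreover,
$$\nabla\cdot A\nabla u_j=fu_{j+1},\qquad \nabla\cdot A\nabla v_j=fv_{j+1}+(f-f')u'_{j+1}-\nabla\cdot(A-A')\nabla u_j'.$$
Apply interior $L^p$ estimates and then Schauder estimates [20], descending from a large $j$. For noninteger $s'\in((s-1)_+,s)$, this bounds $u_j$ and $u_j'$ in $C^{s'+1}$ by $C_j$, and then $v_0$ by $C\epsilon$.

By duality, $x\mapsto q_{1/2}(x,\cdot)$ is bounded in $C^s$ as an $L^2$-valued map, and the corresponding difference is $O(\epsilon)$. The identity $q_1(x,y)=\int q_{1/2}(x,\cdot)\,f\,q_{1/2}(y,\cdot)$ now proves (8).

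For (ii), take $(f',A')=\chi_1*(f,A)$, so that $\epsilon\le C\delta^{s/2}$. These coefficients have bounded derivatives of every order. By the same estimates, so does $\pi'=f'q_1'f'$.

For (i), use a cutoff to modify the coefficients outside the ball $B(x,\ell)$, so that they equal $(f(x),A(x))$ outside $B(x,2\ell)$. By the Gaussian bound and the strong Markov property at the exit time, this changes $q_1(x,\cdot)$ negligibly. Then apply (8), with $\sigma$ in place of $s$, to the modified pair and the constant pair. ∎

Complete the pilot by setting, in the original coordinates,
$$\hat A(x)=\frac1{2n_0}\sum_{i<n_0}\chi_\beta(x-X_{i\delta})Z_iZ_i^\top\mathbf 1_{\{|Z_i|\le\ell\}},\qquad Z_i=Y_{i+1}-Y_i.$$
By (a) and Lemma 2(i), we may assume that $\|\hat A-A\|_\infty\le\Lambda\zeta$. In the rescaled coordinates, the derivatives of $\hat f$ and $\hat A$ of order $1\le j\le M$ are at most $\Lambda\delta^{j/2}\beta^{-d-j}\le1$. Put
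$$\hat\pi(x,y)=\hat f(x)g_{2\hat A(x)/\hat f(x)}(y-x),\qquad\gamma=\pi-\hat\pi .$$
Then
$$\|\gamma\|_\infty\le\Lambda\zeta,\qquad\|\hat\pi\|_{C^M}\le C,\qquad\int\gamma(x,y)\,dy=f(x)-\hat f(x).\tag{9}$$

**Definition 1.** A *diagram* is a rooted tree with a bounded number of vertices, in which each edge has a radius in $(0,\Lambda R\bar H]$. Some edges are *marked* and oriented, and their radii lie in $[1,\Lambda]$. Let $\mathbf E$ denote expectation when the root is uniform on the torus and the displacements along the edges are independent and uniform in balls of the given radii. A *form of type $(p,k)$* is a quantity
$$\Psi=\mathbf E\Big[\kappa\prod_{j=1}^k\gamma(x_j,y_j)\Big].$$
Here $(x_j,y_j)$ are the marked edges, and $\kappa$ is a known function of all the vertices with $|\kappa|\le\Lambda R^{-p}$.

By (9), $\Psi_k$ is, up to a negligible error, a form of type $(0,k)$ whose diagram is a star.

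Given a forest with radii $t_e$, say that a configuration of its vertices *fits* if the endpoints of each edge $e$ are within distance $t_e$.

**Lemma 3.** *(i) If the vertices of a forest are distinct time indices, the probability that the corresponding $Y_i$ fit is at most $C\prod_et_e^d$.*

*(ii) For a tree, the integral of $\prod_et_e^{-d}\mathbf 1_{\{\mathrm{fits}\}}$ over some of the vertices is at most $C$ times the same expression for a tree on the remaining vertices. The new tree retains all edges between remaining vertices. Each of its radii is at least the largest radius on the original path between the endpoints.*

*(iii) A finite ultrametric space has a spanning path that minimizes the product of the edge lengths among all spanning trees.*

**Proof.** To remove a vertex $v$, let $v_1$ be its neighbour along an edge of smallest radius $t$. Reconnect the other neighbours of $v$ to $v_1$, doubling their radii. A fitting configuration still fits, and $v\in B(v_1,t)$. Repeating this operation proves (ii). It also proves (i) if the latest index is always removed first, since all transition densities are bounded.

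For (iii), partition the space into classes of points whose mutual distances are less than the diameter. Construct paths in the classes by induction and concatenate them. The result is a possible output of Kruskal's algorithm, so it minimizes the sum of the logarithms of the lengths. ∎

We next expand the transition density over a long random gap. Fix a point $x_0$, and put
$$f_0=\hat f(x_0),\qquad g(x,y)=g_{2\hat A(x_0)/f_0}(y-x),\qquad a=\pi/f_0-g .$$
Then $a=\gamma/f_0+\hat a$, where $\hat a=\hat\pi/f_0-g$ is known. Within distance $\Lambda R\bar H$ of $x_0$, Hölder continuity and (2) give
$$|a|+|\hat a|\le\Lambda\big((RH)^\sigma+\zeta\big)\le\Lambda H^{\sigma/2}\le\Lambda/R.\tag{10}$$
Fix $J$ such that $T^{\alpha_0(d+1)/2}H^{\sigma J/2}\le T^{-2}$, and put $m=J(d+1)$. For $R\le b\le\Lambda R\bar H$, let $\lambda=b^{-2}$ and
$$Q=\sum_{j\ge0}\lambda(1+\lambda)^{-j-1}P^j=\lambda(\lambda+I-P)^{-1}.$$
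A *gap of scale $b$* is a random number of steps with transition operator $(QP)^mQ$. It equals $m$ plus a sum of $m+1$ independent geometric variables. Write its transition density as $\varrho_b(x,y)f(y)$.

Define $Q_0$ by replacing $P$ with $g$, and let $\varrho_b^0$ be the kernel of $(Q_0g)^mQ_0$. The gap lies in $[b^2,2b^2]$ with probability at least $c$. Hence $\varrho_b^0(x,y)\ge cb^{-d}$ for $|x-y|\le b$.

An *attached form* is defined as in Definition 1, with $p=0$ and with $a$ in place of $\gamma$. Its diagram consists of trees rooted at prescribed points.

**Lemma 4.** *Let $x,y$ be within distance $\Lambda R\bar H$ of $x_0$. Suppose that $|x-y|\le b$ and $|x'-x|+|y'-y|\le\Lambda b/R$. Then*
$$\frac{f_0\,\varrho_b(x',y')}{\varrho^0_b(x,y)}=1+U(x,y)+R^{-1}U'(x,y,x',y')+O(1/T).$$
*Here $U$ and $U'$ are sums of at most $\Lambda$ forms attached to their arguments, and every form in $U$ has at least one marked edge.*

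**Proof.** Put $G=f_0Qf^{-1}$ and $\nabla_zu(x)=b(u(x+z)-u(x))$. The symmetry of $\pi$ gives $G^{-1}=Q_0^{-1}+V$, where
$$\langle u,Vv\rangle=\iint a(x,x+z)\Big[u(x)v(x)+\tfrac12\nabla_zu(x)\nabla_zv(x)\Big]dx\,dz .$$
Consequently,
$$f_0\varrho_b=(G(g+a))^mG,\qquad G=Q_0-Q_0VG.\tag{11}$$
We may restrict to $|z|\le\ell$.

*Kernel bounds.* When (11) is expanded, each $Q_0$ carries $i\le2$ operators $\nabla_z$ or $\nabla_z^*$. Its term $j=0$ contributes atoms of total mass at most $Cb^i\lambda\le C$. Each atom identifies a new vertex with the preceding vertex, or with an endpoint of the preceding edge.

For $1\le j\le\ell^2b^2$, the $i$th differences of the $j$-step Gaussian are bounded by $\Lambda j^{-i/2}$ times the uniform density on a ball of radius $\ell^2\sqrt j$, apart from negligible tails. Larger $j$ contribute negligibly, and
$$b^i\sum_{j\ge1}\lambda(1+\lambda)^{-j-1}j^{-i/2}\le\Lambda\qquad(i=0,1,2).\tag{12}$$
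Group the values of $j$ dyadically. Each of these kernels is then dominated by at most $\Lambda$ atoms and uniform laws on balls of radius at most $\Lambda b$, with coefficients at most $\Lambda$.

*Truncation.* Expand (11) from the left, and stop in any term as soon as $J$ factors $a$ have appeared. Apart from negligible tails, these factors are evaluated where (10) holds. The expanded kernels have row and column masses at most $\Lambda$. An unexpanded $G$ is symmetric and has mass at most $C$, or $Cb$ if it carries the last difference operator. At least one factor is a bounded function, namely $g$, $a$ or $g+a$.

A stopped term is therefore at most $\Lambda bH^{\sigma J/2}$ pointwise. After division by $\varrho_b^0(x,y)$, it is $O(1/T)$.

*Completed terms.* These contain fewer than $J$ factors $a$. Since $m=J(d+1)$, each contains an unperturbed string $g(Q_0g)^d$. The kernel of this string is at most
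$$C\sum_{j\ge1}\lambda^dj^{d-1}e^{-\lambda j/2}j^{-d/2}\le Cb^{-d}.$$
Absorb it, divided by $\varrho_b^0(x,y)$, into $\kappa$. What remains consists of two trees, rooted at $x'$ and $y'$. By the kernel bounds, the term is a sum of at most $\Lambda$ attached forms.

*Moving the endpoints.* The point $x'$ enters only through the first $Q_0$, which carries $i\le1$ difference operators. Replace $x'$ by $x$. The change in the $j$th Gaussian term obeys the preceding bound with an extra factor $|x'-x|/\sqrt j$, using balls centred at $x$ and $x'$. By (12), applied with $i+1$, the total coefficient is at most $\Lambda|x'-x|/b\le\Lambda/R$. The atoms have mass at most $C/b\le C/R$.

The same argument applies to $y'$, and these changes make up $R^{-1}U'$. At $(x,y)$, the term without $a$ equals one, and the other terms make up $U$. ∎

### 7.4. Proof of Theorem 1 When $N>n$

**Lemma 5.** *Every form of type $(p,k)$ with $2\le k<K$ is the sum of a quantity that can be estimated with admissible error and of at most $\Lambda$ further forms. Each further form has type $(p,k')$ with $k'>k$, or type $(p+1,k')$ with $k'\ge0$.*

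**Proof.** For each placement of the diagram, take $x_0$ to be its root, and define $f_0,g,a$ as above.

*Step 1: decomposition by scale.* For a function $u$ of two points, put
$$S_ru(x,y)=\iint\chi_r(x-x')\chi_r(y-y')u(x',y')\,dx'dy',$$
$$\bar S_ru(x)=\iint\chi_r(x-x')\mathbf 1_{\{|y'-x'|\le\ell\}}u(x',y')\,dx'dy'.$$
For dyadic $r\in[T^{-1/\sigma},\bar H]$, define
$$\Delta_ru=\begin{cases}(S_r-S_{2r})u-[(S_r-S_{2r})g]\,\bar S_1u,&r<1,\\ S_1u-[S_1g]\,\bar S_1u,&r=1,\\ g\,(\bar S_{r/2}-\bar S_r)u,&r>1.\end{cases}$$
The function $\Delta_rg$ is negligible. Thus (9) and (10) give
$$|\Delta_r\hat\pi|\le\Lambda/R,\qquad|\Delta_r\gamma|\le\Lambda\zeta.\tag{13}$$
Lemma 2(ii) and the choice of $M$ give
$$|\Delta_r\gamma|\le C\big((r\sqrt\delta)^s+r^M\big)\le C(r\sqrt\delta)^s\qquad(r\le1/R).\tag{14}$$

By telescoping,
$$\gamma=\sum_r\Delta_r\gamma+g\,\bar S_{\bar H}\gamma+O(1/T).$$
Insert this at each marked edge. Since $k\ge2$, (4) and (9) show that the terms containing $\bar S_{\bar H}\gamma$ are at most $\Lambda\zeta H^{-d-1}T^{-1/2}\le\Lambda HT^{-1/2}$. We discard them. There remain at most $\Lambda$ terms
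$$\Psi_{\mathbf r}=\mathbf E\Big[\kappa\prod_j\Delta_{r_j}\gamma(x_j,y_j)\Big].$$

Let $r_{(1)}\le\dots\le r_{(k)}$ be the ordered scales. Discard $\Psi_{\mathbf r}$ if
$$r_{(2)}\prod_{i\ge3}\min(1,Rr_{(i)})<\min(h/\sqrt\delta,\,1/R).$$
In that case $r_{(2)}\le1/R$. Then (14) and Lemma 1, applied in the original units with $r_0=\sqrt\delta/R$, give $|\Psi_{\mathbf r}|\le\Lambda h^{2s}$. Every retained term satisfies
$$W:=\prod_{i\ge2}\min(1,r_{(i)})^{-d}\le R^{dk}\big(1+\delta^{d/2}h^{-d}\big)=R^{dk}(1+nh^{4s}).\tag{15}$$

*Step 2: the statistic.* Fix a retained term. For distinct marked edges $i,j$, let $D(i,j)$ be the maximum of $1$, $r_i$, $r_j$ and the radii on the path from $x_i$ to $x_j$. This is an ultrametric. Number the marked edges along the path provided by Lemma 3(iii), and set
$$b_j=\max\{C\,D(j,j+1),\ R\max(1,r_j,r_{j+1})\},\qquad 1\le j<k.$$
Choose $C$ so that $|x_j-x_{j+1}|\le b_j$ in every placement. Note that $R\le b_j\le\Lambda R\bar H$.

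Write $e_j=(x_j,y_j)$ and $e_j'=(x_j',y_j')$, and let $\Delta_r(e,e')$ be the kernel of $\Delta_r$. Define the known function
$$w(e_1',\dots,e_k')=\delta^{-d/2}\,\mathbf E\Big[\kappa\prod_{j\le k}\Delta_{r_j}(e_j,e_j')\prod_{j<k}\frac{f_0}{\varrho^0_{b_j}(x_j,x_{j+1})}\Big].$$
For each starting index $i$, draw fresh independent gaps $\tau_j$ of scales $b_j$. Put $i_1=i$, $i_{j+1}=i_j+1+\tau_j$ and
$$F_i=w\big((Y_{i_1},Y_{i_1+1}),\dots,(Y_{i_k},Y_{i_k+1})\big).$$
Set $F_i=0$ if these indices span more than $n_1=\ell^3\max_jb_j^2\le\Lambda R^2H^2/\delta$ steps. This event has negligible probability, and $w$ is polynomially bounded in $T$. Our statistic is the average of the $F_i$ over all available starting indices.

The kernel $\Delta_r$ is a sum of at most two kernels, of the following kinds.

- The first kind occurs for $r\le1$ and is bounded by $Cr^{-2d}\mathbf 1_{\{|x'-x|\le2r,\ |y'-y|\le2r\}}$. Replace the edge $(x,y)$, of radius $t$, by the path $x,x',y',y$, with radii $2r,t+4,2r$.
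- The second kind is bounded by $C\bar r^{-d}\mathbf 1_{\{|x'-x|\le\bar r,\ |y'-x'|\le\ell\}}$, where $\bar r=\max(1,r)$. Keep $(x,y)$ as an unmarked edge and attach the path $x,x',y'$, with radii $\bar r,\ell$.

In both cases, mark $(x',y')$. The joint kernel of the old and new vertices is thus dominated by $\Lambda$ times the sum of at most $2^k$ diagram densities.

*Step 3: the mean.* By the Markov property, the $k$ observed pairs have density
$$\delta^{d/2}\prod_{j\le k}\pi(e_j')\prod_{j<k}\varrho_{b_j}(y_j',x_{j+1}').$$
Lemma 4 gives
$$\mathbb EF_i=\mathbf E\Big[\kappa\int\prod_{j\le k}\Delta_{r_j}(e_j,e_j')\pi(e_j')\prod_{j<k}\big(1+U_j+R^{-1}U_j'\big)\,de'\Big]+O(\Lambda/T).\tag{16}$$
Substitute $\pi=\gamma+\hat\pi$ and $a=\gamma/f_0+\hat a$. Attaching trees to a diagram produces another diagram. Hence all terms containing some $U_j'$ are sums of forms of type $(p+1,\cdot)$.

The $U_j$ do not depend on the primed variables, so the remaining terms equal
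$$\mathbf E\Big[\kappa\prod_{j\le k}\big(\Delta_{r_j}\gamma+\Delta_{r_j}\hat\pi\big)(e_j)\prod_{j<k}(1+U_j)\Big].$$
One term in this expansion is $\Psi_{\mathbf r}$. By (10) and (13), the terms containing $\hat a$ or $\Delta_r\hat\pi$ have type $(p+1,\cdot)$. All the others have more than $k$ factors $\gamma$. Thus $\Psi_{\mathbf r}-\mathbb EF_i$ is, up to $O(\Lambda/T)$, a sum of forms of the required types.

The same calculation gives
$$\mathbb E|F_i|\le\Lambda,\qquad\sup_x|\mathbb E(F_i\mid Y_i=x)|\le\Lambda/R.\tag{17}$$
For the second bound, fix $x_1'=x$ in (16). The dominating measure still has mass at most $\Lambda$, because diagram laws are translation invariant. Every term contains either $R^{-1}$ or the factor $\Delta_{r_2}\pi=O(\Lambda/R)$.

*Step 4: the variance.* In each diagram of Step 2, integrate out the old vertices by Lemma 3(ii). This leaves $k$ disjoint marked edges, joined into a tree by edges of radii $t_1,\dots,t_{k-1}$. An edge of radius $t$ joining marked edges $i$ and $j$ satisfies
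$$t\ge\max(r_i,r_j),\qquad\max(1,t)\ge D(i,j)/\Lambda .$$
Root this tree at the marked edge of finest scale. The first inequality gives $W':=\prod_j\min(1,t_j)^{-d}\le W$. The second inequality and the choice of the ordering give $\prod_jb_j\le\Lambda R^k\prod_j\max(1,t_j)$.

It follows that $|w|$ is bounded by a sum of at most $2^k$ terms of the form
$$\Lambda R^{dk}\,W'\,\mathbf 1_{\mathcal C}.$$
Here $\mathcal C$ is the event that the forest formed by the edges with $t_j<1$ fits.

By Lemma 3(i), $\mathcal C$ has probability at most $C/W'$. For two disjoint sets of time indices, the same lemma applies to the union of the two forests. Conditionally on the gaps, we therefore have
$$\mathbb E|F_iF_{i'}|\le\begin{cases}\Lambda R^{2dk},&\text{if the two sets of indices are disjoint},\\ \Lambda R^{2dk}W,&\text{in all cases}.\end{cases}$$
The gaps are independent and identically distributed over starting indices. So, for fixed $i$, the expected number of $i'$ for which the two sets intersect is at most $4k^2+1$.

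For $i'-i>n_1$, the Markov property, (3) and (17) give
$$|\mathrm{Cov}(F_i,F_{i'})|\le\Lambda R^{-1}e^{-c\delta(i'-i-n_1)}.$$
The variance of the statistic is consequently at most
$$\frac\Lambda n\Big(R^{2dk}(n_1+W)+\frac1{R\delta}\Big)\le\Lambda\Big(\frac1{RT}+R^{3dK}h^{4s}\Big).$$
The last step uses (2), (15) and $\delta\le H^2$. This error is admissible. ∎

**End of the proof of Theorem 1.** Apply Lemma 5 repeatedly, starting from $\Psi_2,\dots,\Psi_{K-1}$, and stop in the following cases.

- If $k\ge K$ or $R^p\ge T$, the form is $O(\Lambda/T)$ and is discarded.
- If $k=0$, the form is known.
- If $k=1$, then $p\ge1$. Up to a known constant, the form is the mean of a known function of $(Y_0,Y_1)$ bounded by $\Lambda/R$. By (a), its empirical average has admissible error.

Each application increases $(p,k)$ in lexicographic order, so the depth of the recursion is bounded independently of $T$. The sizes of the diagrams and the exponents in $\Lambda$ therefore stay bounded, and at most $\Lambda$ statistics are used. This proves (5).

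Finally, we average the estimator over the random gaps. By Jensen's inequality, this does not increase $\mathbb E\,\mathrm{Rem}^2$. ∎

### 7.5. Proof of Theorem 2

We return to the original units.

*The term $T^{-1/2}$.* Take $f_t=1+t\cos2\pi x_1$ and $A_t=f_tI$. Since $\Phi''(1)\ne0$, the derivative of $t\mapsto\Theta(f_t)$ is nonzero at some small $t_0>0$. By Girsanov's formula, the Kullback–Leibler divergence between the continuous records at $t_0$ and $t_0+u$ is at most $C(1+T)u^2$. The two-point method gives $\mathcal R\ge c(1+T)^{-1/2}$ for all $T>0$.

*The term $h^{2s}$.* We may assume that $h^{4s}\ge1/T$. Then $n\le T^C$ and $(h/\sqrt\delta)^d\le(nh^{4s})^{-1}\le\delta$. Together with $h\le n^{-2/(4s+d)}$, this implies
$$h/\sqrt\delta\le n^{-c}.\tag{18}$$
Change $h$ by a bounded factor so that the torus is tiled by cubes of side $h$. Let $\varphi\ne0$ be smooth and compactly supported in $(0,1)^d$.

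Give each cube an independent phase $\vartheta$, uniform on $[0,2\pi]$. For $\omega\in\{0,1\}$ and a small constant $\tau>0$, define
$$\Xi(x)=x+\tau h^{1+s}\varphi(u)\sin(\vartheta+\omega u_1)\,(1,0,\dots,0),$$
where $u\in[0,1]^d$ is the relative position of $x$ in its cube. This diffeomorphism maps every cube onto itself.

Let $B$ be a stationary Brownian motion on the torus with generator $\Delta$, and put $X=\Xi^{-1}(B)$. A change of variables in the Dirichlet form shows that $X$ has coefficients
$$f=\det D\Xi,\qquad A=f\,(D\Xi)^{-1}(D\Xi)^{-\top}.$$
They belong to $\mathcal D(s,L)$ when $\tau$ is small. We thus have two priors, indexed by $\omega$.

The function $f-1$ integrates to zero on every cube, and
$$\mathbb E_\omega\int(f-1)^2=\tfrac12\tau^2h^{2s}\big(\|\partial_1\varphi\|_2^2+\omega\|\varphi\|_2^2\big).$$
By Taylor's formula, the two prior means of $\Theta(f)$ differ by at least $c\tau^2h^{2s}$. By independence of the phases, the prior standard deviations are $O(h^{2s+d/2})$. By the method of two fuzzy hypotheses [21], it suffices to show that the two mixture laws of the sample are within $1/4$ in total variation.

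Lift $B$ to $\mathbb R^d$, starting at time $-\delta/2$. Reveal its values at the times $(i\pm\frac12)\delta$, and the cube containing each $B_{i\delta}$. The law of this information does not depend on $\Xi$.

Given this information, the $B_{i\delta}$ are independent. Their densities $p_i$ are Gaussians of covariance $(\delta/2)I$, conditioned on the corresponding cubes. With probability tending to one, each cube is within $\sqrt\delta\log n$ of the mean of its Gaussian. On this event, (18) gives $|\nabla\log p_i|\le1/h$ on the cube.

Given also the phase, $X_{i\delta}$ has density
$$p_i(\Xi(x))f(x)=\partial_1\big[P_i(\Xi(x))\big],$$
where $P_i$ is a primitive of $p_i$ in the first coordinate. For each $x$, the law of $\Xi(x)$ is the same under both priors. The phase average $\bar p_i$ of this density is therefore exactly the same under both priors. The density itself equals $\bar p_i(1+\xi_i(\cdot,\vartheta))$, where
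$$\mathbb E_\vartheta\xi_i=0,\qquad|\xi_i|\le\epsilon:=C\tau h^s .$$

Consider a cube of the torus that contains $\nu$ observations. Let $\vartheta'$ be an independent copy of its phase, and put $c_i=\int\xi_i(\cdot,\vartheta)\xi_i(\cdot,\vartheta')\bar p_i$. Then $\mathbb Ec_i=0$ and $|c_i|\le\epsilon^2$. The $\chi^2$ divergence of either mixture from $\prod_i\bar p_i$ is
$$\mathbb E\prod_i(1+c_i)-1\le(1+\epsilon^2)^\nu-1-\nu\epsilon^2 .$$
If $\nu\epsilon^2\le1$, the squared Hellinger distance between the two mixtures in this cube is thus at most $C\epsilon^4\nu(\nu-1)$. If $\nu\epsilon^2>1$, the same bound is trivial.

The cubes are conditionally independent, so these bounds add. Moreover,
$$\mathbb E\sum_{\text{cubes}}\nu(\nu-1)\le Ch^d\Big(n^2+n\sum_{1\le j\le1/\delta}(j\delta)^{-d/2}\Big)\le CnNh^d .$$
For $d\ge3$, the inner sum is $O(\delta^{-d/2})$. For $d\le2$, it is $O(\delta^{-1}\log T)=O(n)$.

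On the event considered, the expected squared Hellinger distance is therefore at most $C\tau^4nNh^{4s+d}\le C\tau^4$. The total variation distance is at most $C\tau^2+o(1)$, and a small $\tau$ completes the proof. ∎
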